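# Exact Confidence Regions for Optimal Portfolio Weights in Small and Large Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampling distribution of estimated optimal portfolio weights depends on unknown parameters, so it does not by itself give exact confidence regions. We study when such regions exist, for $n$ independent normal returns on $p<n$ assets and a fixed number of linear combinations of the weights.

For rules that are rational in the parameters of the efficient frontier, including the mean-variance and expected utility portfolios, we construct a region whose coverage equals the nominal level wherever the portfolio is defined. The region is randomized by an ancillary statistic and requires $n-p$ to exceed a constant that does not depend on $p$. As $n-p\to\infty$ at nonsingular parameter values, it agrees to first order with the Wald ellipsoid and is locally minimax among all valid regions. For the mean-variance portfolio, optimality persists as the slope of the frontier tends to zero, provided that $p/n$ has a positive limit and the target return differs from the return of the minimum variance portfolio.

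Conversely, if a rule is defined by an irreducible polynomial equation, every exact region covers the portfolio given by each real root with the nominal probability. Apart from degenerate cases, exact and consistent regions therefore do not exist for four standard portfolios based on value-at-risk and conditional value-at-risk.

## 1 Introduction

Let $\mu$ and $\Sigma$ be the mean vector and the covariance matrix of $p$ asset returns, and put
$$Q=\Sigma^{-1}-\frac{\Sigma^{-1}\mathbf 1\mathbf 1^\top\Sigma^{-1}}{\mathbf 1^\top\Sigma^{-1}\mathbf 1}.$$
Mean-variance analysis rests on the quantities
$$V=\frac1{\mathbf 1^\top\Sigma^{-1}\mathbf 1},\qquad w_{GMV}=V\Sigma^{-1}\mathbf 1,\qquad R=\mu^\top w_{GMV},\qquad s=\mu^\top Q\mu,\qquad Q\mu .$$
The first three are the variance, weights and expected return of the global minimum variance (GMV) portfolio. The fourth is the slope parameter of the efficient frontier, and the fifth is a self-financing portfolio. A portfolio rule selects
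$$w_\lambda=w_{GMV}+\lambda(R,V,s)\,Q\mu, \tag{1.1}$$
where the function $\lambda$ expresses the investor's objective. Since $\mu$ and $\Sigma$ must be estimated, the investor needs a confidence region for linear combinations $Lw_\lambda$. We call a region *exact* if its coverage equals $1-\beta$ at every $(\mu,\Sigma)$ where the rule is defined.

Under normality, the distribution of estimated weights is well understood (Okhrin and Schmid, 2006; Kan, Lassance and Wang, 2024). Bodnar, Dette, Parolya and Thorsén (2022), cited below as BDPT, obtained a stochastic representation for all rules (1.1) and listed nine standard examples. Their representation contains nuisance parameters, and their confidence regions are asymptotic.

Exact procedures are known for the tangency weights (Britten-Jones, 1999), the GMV weights (Bodnar and Schmid, 2008) and the triple $(R,V,s)$ (Bodnar and Schmid, 2009). In the first two cases the hypothesis is linear in the natural parameters of the normal family. This fails for Markowitz's target-return portfolio and for the expected utility portfolio. For these we know only of asymptotic procedures (BDPT; Bodnar et al., 2021; Hsieh, Shi and Shum, 2022) and of general conservative devices (Berger and Boos, 1994). Moreover, the target-return weights are unbounded near $s=0$, so any almost surely bounded region has infimum coverage zero (Gleser and Hwang, 1987; Dufour, 1997).

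We make three contributions.

1. For every polynomial hypothesis we construct a test with exactly constant size that agrees with a Wald-type test outside a thin boundary layer and a rare event, wherever the Wald statistic is nondegenerate (Theorem 3.1). This gives exact regions for all rational rules.
2. Under the nondegeneracy condition (C) of Section 4, these regions are locally asymptotically minimax among all regions with coverage at least $1-\beta$ (Theorem 4.2). The bound holds although the number of nuisance parameters is of order $p^2$.
3. Exact regions cannot separate the real roots of an irreducible equation for $\lambda$ (Theorem 3.2). For a single linear combination at nondegenerate parameter values, exact and consistent regions exist if and only if there is just one real root (Corollary 4.1). Five of the nine rules in BDPT meet this criterion and four do not.

The closest methodological work concerns the Behrens–Fisher problem. Scheffé (1943) solved that problem exactly with a statistic that depends on the order of the observations, and Welch (1947) expanded a data-dependent critical value in a series. Wijsman (1958) produced tests of constant size for polynomial hypotheses by applying differential operators to test functions. Linnik (1968) developed this method and used analytic continuation to prove nonexistence results. We use these ideas. The new step is to obtain operators whose form does not depend on the dimension, and to invert them approximately through the equation of Stein (1972). Exactness is then preserved while the power becomes optimal.

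Normality and independence are assumed throughout. Section 2 derives the operators, Section 3 contains the finite-sample results, and Section 4 gives the asymptotic results. Section 5 summarizes, and all proofs are in the appendix.

## 2 Exact identities for the estimated portfolio characteristics

Let $x_1,\dots,x_n$ be independent $\mathcal N_p(\mu,\Sigma)$ vectors with $\Sigma\succ0$ and $n>p$. Put $N=n-p$ and $c_n=p/n$. Let $L$ be a $k\times p$ matrix such that $k<p-1$ and $(\mathbf 1,L^\top)$ has rank $k+1$. With $\theta=Lw_{GMV}$ and $\tau=LQ\mu$, the target is
$$Lw_\lambda=\theta+\lambda(R,V,s)\,\tau .$$
In the notation of BDPT, $\lambda=g/s$ and $\tau=s\eta$.

Choose a nonsingular matrix $(b_0,B_1,B_2)$, with $1$, $k$ and $m=p-k-1$ columns respectively, such that
$$\mathbf 1^\top(b_0,B_1,B_2)=(1,0,0),\qquad L(b_0,B_1,B_2)=(0,I_k,0).$$
Set $y=(b_0,B_1)^\top x$ and $d=B_2^\top x$. Let $a$ and $\Omega$ be the intercept and the residual covariance matrix in the regression of $y$ on $d$, with blocks indexed by $0$ and $1$. Define
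$$\delta=E(d)^\top \operatorname{Var}(d)^{-1}E(d),\qquad \vartheta=(\delta,a,\Omega).$$

Let $\hat a$ be the least squares intercept and $N\hat\Omega$ the residual matrix of sums of squares and products. Put $\hat\delta=N\bar d^\top S_d^{-1}\bar d-c_n$, where $S_d=\sum_i(d_i-\bar d)(d_i-\bar d)^\top$, and write $\hat\vartheta=(\hat\delta,\hat a,\hat\Omega)$. The following lemma is a regression form of the representation in BDPT.

**Lemma 2.1.** *We have*
$$\theta=-\Omega_{11}^{-1}\Omega_{10},\quad V=\Omega_{00}+\theta^\top\Omega_{10},\quad R=a_0+\theta^\top a_1,\quad \tau=\Omega_{11}^{-1}a_1,\quad s=\delta+a_1^\top\tau. \tag{2.1}$$
*Moreover, $\hat\vartheta$ has the stochastic representation*
$$\hat\delta=\frac{NX}{nY}-c_n,\qquad \hat a=a+\sqrt{\frac{1+\hat\delta}{N}}\;\Omega^{1/2}z,\qquad \hat\Omega=\frac WN, \tag{2.2}$$
*where $X\sim\chi^2_m(n\delta)$, $Y\sim\chi^2_{N+k+1}$, $z\sim\mathcal N_{k+1}(0,I)$ and the Wishart matrix $W\sim W_{k+1}(N+k,\Omega)$ are independent.*

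Inserting $\hat\vartheta$ into (2.1) gives the consistent estimators of BDPT, as amended in their corrigendum, apart from factors $n/(n-1)$.

Let $\Gamma(\vartheta)$ be the block diagonal matrix whose blocks, for $\delta$, $a$ and the entries $\Omega_{ij}$ with $i\le j$, are
$$2(\delta^2+2\delta+c_n),\qquad (1+\delta)\Omega,\qquad \big(\Omega_{ii'}\Omega_{jj'}+\Omega_{ij'}\Omega_{ji'}\big). \tag{2.3}$$
It will be the asymptotic covariance matrix of $\sqrt N(\hat\vartheta-\vartheta)$.

Let $\mathcal T$ be the open set of all $t=(\hat\delta,\hat a,\hat\Omega)$ with $\hat\Omega\succ0$. Put $\varepsilon=1/N$ and $D=\varepsilon\nabla_t$. Let $\mathcal R$ be the ring of polynomials in $t$, $1/\det\hat\Omega$, $1/\det\hat\Omega_{11}$, $\varepsilon$ and $c_n$. Through (2.1), every polynomial in $(R,V,s,\theta,\tau)$ defines an element of $\mathcal R$.

An operator is *admissible* if it is a finite sum $\sum_\nu r_\nu D^\nu$ with $r_\nu\in\mathcal R$, where the same polynomials $r_\nu$ serve for all $n$ and $p$. We write $\mathcal A\equiv\mathcal A'$ if the difference is a finite sum of terms $\varepsilon rD^\nu$ and of terms $rD^\nu$ with $|\nu|\ge2$.

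**Theorem 2.1.** *For every polynomial $\varphi$ in $(R,V,s,\theta,\tau)$ there is an admissible operator $\mathcal A_\varphi$, not depending on $(\mu,\Sigma)$, such that*

*(i) $E[(\mathcal A_\varphi f)(\hat\vartheta)]=0$ for all $f\in C_c^\infty(\mathcal T)$ whenever $\varphi(\vartheta)=0$;*

*(ii) $\mathcal A_\varphi\equiv\varphi-\nabla\varphi^\top\Gamma D+\varphi\, r^\top D$ for a vector $r$ with entries in $\mathcal R$.*

*On polynomials of bounded degree, $\mathcal A_\varphi$ can be chosen linear in $\varphi$.*

Part (i) supplies many statistics whose mean is exactly zero on the whole null hypothesis. Part (ii) says that, on the scale $N^{-1/2}$, the operator is close to the Stein operator $f\mapsto zf-f'$ of the normal law. The dimension enters only through $N$ and $c_n\in[0,1]$.

## 3 Exact confidence regions for optimal portfolio weights

Table 1 gives the equations that define the nine rules of BDPT.

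| Portfolio | Equation for $\lambda$ | Real roots |
|---|---|---|
| Global minimum variance (GMV) | $\lambda=0$ | 1 |
| Mean-variance (MV) | $s\lambda=\mu_0-R$ | 1 |
| Expected utility (EU) | $\gamma\lambda=1$ | 1 |
| Tangency; maximum Sharpe ratio ($r_f=0$) | $(R-r_f)\lambda=V$ | 1 |
| Minimum VaR; minimum CVaR | $(\zeta^2-s)\lambda^2=V$ | 2 |
| Maximum value-of-return; maximum conditional value-of-return | $(R+v_0+s\lambda)^2=\zeta^2(V+s\lambda^2)$ | 2 |

**Table 1.** Here $\mu_0$ is the target return, $\gamma$ the risk aversion, $r_f$ the risk-free rate and $v_0$ the risk bound. The constant $\zeta$ is determined by the level of the value-at-risk (VaR) or conditional value-at-risk (CVaR). The last four rules take the larger root, on an open set where $0<s<\zeta^2$ and the roots are real and distinct.

### 3.1 Construction

For each $\omega\in\mathbb R^q$, let $F_\omega$ be a vector of $q$ polynomials in $(R,V,s,\theta,\tau)$. Assume that their degrees and coefficients are bounded by a constant $C_0$ and that the coefficients are measurable in $\omega$. Let $J_\omega$ be the Jacobian of $F_\omega$ with respect to $\vartheta$, and define
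$$\Psi_\omega=J_\omega\Gamma J_\omega^\top+|F_\omega|^2I_q,\qquad T_\omega=N\,(F_\omega^\top\Psi_\omega^{-1}F_\omega)(\hat\vartheta).$$
Thus $T_\omega$ is a Wald statistic for $F_\omega(\vartheta)=0$. The term $|F_\omega|^2I_q$ is negligible near the hypothesis and keeps $\Psi_\omega$ nonsingular away from it.

We call $\omega$ *$M$-regular* if
$$|\hat\vartheta|\le M,\qquad \hat\Omega\succeq I/M,\qquad \Psi_\omega(\hat\vartheta)\succeq I/M .$$
This condition can be checked from the data.

**Theorem 3.1.** *Fix $\beta\in(0,1)$ and an integer $\ell\ge1$. There are $\kappa>0$ and $N_0$, depending only on $k,q,C_0,\beta,\ell$, such that whenever $n-p\ge N_0$ there is a set $\mathcal C$, determined by the sample, with the following properties.*

*(i) For every $\omega$ and every $(\mu,\Sigma)$ with $F_\omega(\vartheta)=0$,*
$$\Pr(\omega\in\mathcal C)=1-\beta .$$

*(ii) Outside a single event of probability $2N^{-\ell}$, every $N^\kappa$-regular $\omega$ satisfies*
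$$T_\omega\le\chi^2_{q;1-\beta-N^{-\kappa}}\ \Rightarrow\ \omega\in\mathcal C,\qquad\quad T_\omega\ge\chi^2_{q;1-\beta+N^{-\kappa}}\ \Rightarrow\ \omega\notin\mathcal C .$$

Either property is easy to obtain alone. The difficulty in obtaining both is that the coverage error of a Wald region is an unknown function of the nuisance parameters, which must be cancelled identically. Part (i) needs no bounds on $\mu$ or $\Sigma$ and includes the singular points of the hypothesis.

The region has the form $\{\omega:U\le\Pi_\omega(\hat\vartheta)\}$, where $U$ is a uniform ancillary statistic. Like Scheffé's test, it depends on the order of the observations. At values of $\omega$ that are not regular it remains exact but may be uninformative.

A rule is *rational* if $\lambda=A/B$ for polynomials $A,B$ in $(R,V,s)$. For such a rule we take $q=k$ and
$$F_\omega=(I_k+\omega\omega^\top)^{-1/2}\{B(\theta-\omega)+A\tau\}. \tag{3.1}$$
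The coefficients are bounded in $\omega$, and $Lw_\lambda=\omega$ implies $F_\omega(\vartheta)=0$. Hence $\mathcal C$ is an exact region for $Lw_\lambda$. This covers the first five rules of Table 1. Theorem 3.1 applies in the same way to their expected return $R+\lambda s$ and variance $V+\lambda^2s$.

### 3.2 Obstructions to exact inference

The next theorem holds for every $n>p$ and every region, randomized or not, for which the events $\{\omega\in\mathcal C\}$ are measurable.

**Theorem 3.2.** *Let $\lambda$ be continuous on a nonempty open set $\mathcal O\subset\mathbb R\times(0,\infty)^2$, and let $\mathcal C$ be an exact region for $Lw_\lambda$.*

*(a) Suppose that $\Phi(\lambda(R,V,s),R,V,s)=0$ on $\mathcal O$, where $\Phi$ is a real polynomial that is irreducible over $\mathbb C$ for each fixed $V>0$. If $(R,V,s)\in\mathcal O$ and $\lambda'$ is any real root of $\Phi(\cdot,R,V,s)$, then*
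$$\Pr(\theta+\lambda'\tau\in\mathcal C)=1-\beta .$$

*(b) If $k=1$ and $\lambda$ is not real analytic on any open set, then $\Pr(\omega\in\mathcal C)=1-\beta$ for all $\omega$, $\mu$ and $\Sigma$.*

Part (b) shows that differentiability of the rule, which suffices for asymptotic normality, does not suffice for informative exact inference. Part (a) applies to the remaining rules of Table 1.

**Corollary 3.1.** *For each of the last four rules in Table 1, let $\lambda'$ be the smaller root. Every exact region contains the point $\theta+\lambda'\tau$ with probability $1-\beta$. Its diameter is at least $(\lambda-\lambda')|\tau|$ with probability at least $1-2\beta$, whatever the sample size.*

For the minimum VaR portfolio, $\lambda'=-\lambda$. An exact region therefore covers the mirror image of the optimal portfolio, on the inefficient half of the frontier, exactly as often as it covers the optimal portfolio. Conservative and asymptotic regions are not subject to this obstruction.

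## 4 High-dimensional asymptotic properties

We keep $k$ fixed and assume:

**(B)** $N\to\infty$, $c_n\to c\in[0,1]$, and $\vartheta\to\vartheta_0$, where the limit of $\Omega$ is positive definite.

This allows fixed $p$, proportional growth, and $p/n\to1$. It imposes no bound on the eigenvalues of $\Sigma$. At $\vartheta_0$ we evaluate (2.3) with $c$ in place of $c_n$.

For a rational rule $\lambda=A/B$ we use the following condition at $\vartheta_0$:

**(C)** Either (C1) $B\ne0$, or (C2) the rule is MV, $s=0$, $R\ne\mu_0$ and $c>0$.

Case (C2) contains the weakly identified sequences $s=O(N^{-1/2})$.

### 4.1 Shape of the exact regions

**Theorem 4.1.** *Assume (B) and (C), and let $\mathcal C$ be the region of Theorem 3.1 for (3.1). With probability tending to one, both implications in Theorem 3.1(ii) hold for all $\omega\in\mathbb R^k$ simultaneously.*

*Under (C1), put $\hat\omega=(\theta+\lambda\tau)(\hat\vartheta)$. Then $\sqrt N(\hat\omega-Lw_\lambda)\to\mathcal N_k(0,\Xi)$ in distribution, with $\Xi\succ0$. For every $\epsilon\in(0,1)$, with probability tending to one,*
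$$\mathcal E_{1-\epsilon}\subset\mathcal C\subset\mathcal E_{1+\epsilon},\qquad \mathcal E_r=\{\omega:N(\hat\omega-\omega)^\top\Xi^{-1}(\hat\omega-\omega)\le r\chi^2_{k;1-\beta}\}.$$

Where the corrected Theorem 4.4 of BDPT also applies, $\Xi$ is its covariance matrix, because the estimators are asymptotically equivalent. Exactness thus has no first-order cost. Under (C2), the region is of the type introduced by Fieller (1954) and may be unbounded.

### 4.2 Optimality

We measure accuracy by the probability of covering a false value. Fix $\omega$ with $F_\omega(\vartheta_0)=0$. This is the limiting true value under (C1), and an arbitrary point under (C2). Put $\Psi_0=\Psi_\omega(\vartheta_0)$ and
$$\mathcal H_n(\Delta,\rho)=\Big\{(\mu,\Sigma):\ \sqrt N|\vartheta-\vartheta_0|\le\rho,\ \ \sqrt N\,|\Psi_0^{-1/2}F_\omega(\vartheta)|\ge\Delta\Big\}.$$

**Theorem 4.2.** *Let $N$, $c$ and $\vartheta_0$ be as in (B), and assume (C). For every $\Delta>0$ and all sufficiently large $\rho$, any sequence of regions $\mathcal C'$ with coverage at least $1-\beta$ wherever $B\neq0$ satisfies*
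$$\liminf_{n\to\infty}\ \sup_{\mathcal H_n(\Delta,\rho)}\Pr(\omega\in\mathcal C')\ \ge\ \Pr\big(\chi^2_k(\Delta^2)\le\chi^2_{k;1-\beta}\big).$$
*For the exact region $\mathcal C$, the supremum converges to the right-hand side.*

The competing regions need not be exact, invariant or based on $\hat\vartheta$.

### 4.3 Existence of exact and consistent regions

Call a sequence of regions *consistent* if, for every $\epsilon>0$, it lies within distance $\epsilon$ of $Lw_\lambda$ with probability tending to one.

**Corollary 4.1.** *Let $k=1$, let the rule satisfy the assumptions of Theorem 3.2(a), and assume (B). Suppose that at $\vartheta_0$ we have $(R,V,s)\in\mathcal O$ and $\tau\ne0$, the leading coefficient of $\Phi$ in $\lambda$ is nonzero, and all real roots in $\lambda$ are simple. Then exact and consistent regions exist if and only if $\Phi$ has exactly one real root at $\vartheta_0$.*

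## 5 Summary

For independent normal returns and finitely many linear combinations, the possibility of exact inference is governed by the equation that defines the portfolio. Rational rules, including MV and EU, admit regions that are exact in every dimension once $n-p\ge N_0$, and these regions are locally minimax under (B) and (C). For the four VaR and CVaR rules, every exact region also covers a second portfolio.

The positive results are theoretical. We have not evaluated $N_0$ or $\kappa$, and we make no claim about performance at a given sample size. Optimality for the MV portfolio at $s=0$ is not proved when $c=0$ or $R=\mu_0$, although exactness still holds there.

## Appendix

**Proof of Lemma 2.1.** Let $e$ be the residual in the regression of $y$ on $d$. A fully invested portfolio with $Lw=\omega$ has return $(1,\omega^\top)(a+e)+u^\top d$, where $u\in\mathbb R^m$ is free. Its variance is smallest at $u=0$ and $\omega=-\Omega_{11}^{-1}\Omega_{10}$. This gives $\theta$, $V$ and $R$.

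A self-financing portfolio has return $\omega^\top(a_1+e_1)+u^\top d$. Among such portfolios, $Q\mu$ maximizes the mean minus half the variance, with maximum $s/2$. Maximizing separately in $\omega$ and $u$ gives $\tau$ and $s$.

Given $d_1,\dots,d_n$, the intercept $\hat a$ is normal with mean $a$ and covariance
$$(n^{-1}+\bar d^\top S_d^{-1}\bar d)\,\Omega=(1+\hat\delta)\Omega/N.$$
The residual matrix is independent of it and is Wishart with $n-m-1=N+k$ degrees of freedom. Finally, $n\bar d^\top S_d^{-1}\bar d$ has the law of $X/Y$, by the distribution of Hotelling's statistic (Muirhead, 1982). ∎

**Proof of Theorem 2.1.** For $r\in\mathcal R$ we have $D_ir-rD_i=\varepsilon\,\partial_ir$. Hence $\equiv$ is compatible with sums and products, and admissible operators commute modulo $\equiv$. For $\varphi\in\mathcal R$ put $\varphi^\sharp=\varphi-\nabla\varphi^\top\Gamma D$. The product rule gives
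$$(\varphi_1\varphi_2)^\sharp\equiv\varphi_1^\sharp\varphi_2^\sharp,\qquad \varphi^\sharp D_i\equiv\varphi D_i. \tag{A.1}$$

We work with (2.2) and take $f\in C_c^\infty(\mathcal T)$, suppressing its argument $\hat\vartheta$. The first three steps express multiplication by a parameter as an operator acting on $f$.

*Step 1: the matrix $K=\Omega^{-1}$.* The density of $\hat\Omega$ is proportional to $(\det\hat\Omega)^{(N-2)/2}\exp\{-N\operatorname{tr}(K\hat\Omega)/2\}$. Integration by parts, as in Haff (1979), gives
$$K_{ij}\,Ef=E\big[\{(1-2\varepsilon)(\hat\Omega^{-1})_{ij}+(1+1_{\{i=j\}})D_{\Omega_{ij}}\}f\big]. \tag{A.2}$$
By (2.3) and $dK=-K\,d\Omega\,K$, the operator in braces is $\equiv K_{ij}^\sharp$.

*Step 2: the vector $a$.* Gaussian integration by parts gives
$$a_i\,Ef=E\Big[\Big\{\hat a_i-(1+\hat\delta)\sum_j\Omega_{ij}D_{a_j}\Big\}f\Big]. \tag{A.3}$$
If $\Omega_{ij}$ is replaced by $\Omega_{ij}^\sharp$, this operator is $\equiv a_i^\sharp$ by (A.1).

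*Step 3: the scalar $\delta$.* Put $v=\hat\delta+c_n=NX/(nY)$, $\bar c=1-c_n$ and $E_jf=E[(Y/N)^jf]$. By the heat equation, applying $\varepsilon\,d/d\hat\delta$ to $E(f\mid\hat\delta)$ gives $E(D_*f\mid\hat\delta)$, where
$$D_*=D_\delta+\tfrac12\sum_{i,j}\Omega_{ij}D_{a_i}D_{a_j}.$$

For $j\ge1$ let $w(X,Y)=(Y/N)^jE(f\mid\hat\delta)$. Then
$$Ew=E\big[2\,\partial_Yw+(N+k-1)w/Y\big],$$
$$n\delta\,Ew=E\big[(X-m)w+(2m-4X)\partial_Xw+4X\partial_X^2w\big].$$
The first identity is integration by parts in $Y$. For the second, write $X=|\xi|^2$ with $\xi$ normal with identity covariance, apply $E(\xi_i)\,Ew=E[(\xi_i-\partial_i)w]$ twice, and sum over $i$. There are no boundary terms, because $w$ vanishes when $X/Y$ is large. All integrands are bounded by polynomials in $Y$.

Since $\partial_Yv=-v/Y$, $\partial_Xv=\bar c/Y$ and $X/n=vY/N$, the two identities become
$$E_jf=E_{j-1}G_jf,\qquad \delta\,E_jf=E_{j-1}H_jf, \tag{A.4}$$
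where
$$G_j=1+(2j+k-1)\varepsilon-2vD_*,$$
$$H_j=G_jG_{j+1}v-G_j\Big(\frac mn+4\bar c\,vD_*\Big)+2\bar c\,\frac mn D_*+4\bar c^2vD_*^2 .$$
Note that $m/n=c_n-(k+1)\bar c\,\varepsilon$. Therefore $G_j\equiv G:=1-2vD_\delta$ and
$$H_j\equiv G\{\hat\delta-(2v^2+4\bar c\,v-2\bar c\,c_n)D_\delta\}=G\,\delta^\sharp .$$
The true $\Omega$ occurs in $G_j$ and $H_j$ only polynomially, and only in terms discarded by $\equiv$.

*Step 4: elimination.* Choose $j$ so that $\tilde\varphi=(\det\Omega_{11})^j\varphi$ is a polynomial in $\vartheta$ of degree at most $j$ in $\delta$. For a monomial containing $\delta^i$, use the second rule of (A.4) $i$ times and the first rule $j-i$ times. Then remove all factors of $a$ by (A.3). This gives
$$\tilde\varphi(\vartheta)E_jf=\sum_\nu\Omega^\nu E[\mathcal M_\nu f],$$
a finite sum in which $\Omega^\nu$ are monomials in the entries of $\Omega$ and the $\mathcal M_\nu$ are admissible and free of parameters.

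Multiply by $(\det K)^{j'}$, with $j'$ so large that each $(\det K)^{j'}\Omega^\nu$ is a polynomial in $K$, and remove $K$ by (A.2). With $u=(\det\Omega_{11})^j(\det\Omega)^{-j'}$, we obtain a parameter-free admissible operator $\tilde{\mathcal A}$ such that
$$u(\vartheta)\varphi(\vartheta)\,E_jf=E[\tilde{\mathcal A}f],\qquad \tilde{\mathcal A}\equiv G^ju^\sharp\varphi^\sharp .$$
The second relation follows from (A.1) and Steps 1–3.

Define $\mathcal A_\varphi f=\tilde{\mathcal A}(f/u)$. Then (i) holds. Since $G^ju^\sharp/u\equiv1+r^\top D$ for some $r$, so does (ii). For linearity, use common $j,j'$ for all monomials $\varphi$ up to the given degree and extend linearly. ∎

**Preparation for Theorem 3.1.** Fix $\omega$ and omit it from the notation. Put $\beta_*=\min(\beta,1-\beta)$ and let $M\ge2/\beta_*$. Constants $C$ may depend on $k,q,C_0,\beta,\ell$ and on the order of a derivative, but not on $n,p,M,\omega$.

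Let
$$\mathcal T_M=\{t:|t|\le M,\ \hat\Omega\succeq I/M,\ \Psi(t)\succeq I/M\}.$$
On $\mathcal T_{2M}$, each derivative of $F$, of $\Psi^{\pm1/2}$ and of the coefficients of $\mathcal A_{F_i}$ is bounded by $CM^C$. Mollifying the indicator of $\mathcal T_{3M/2}$ at scale $M^{-C}$ gives a smooth $\psi$ with $0\le\psi\le1$ that equals one on $\mathcal T_M$, is supported in $\mathcal T_{2M}$, and has derivatives bounded by $CM^C$.

For $i=0,1$, write $e\in\mathcal S_i$ if $e(z,t)$ is smooth on $\mathbb R^q\times\mathcal T$, vanishes for $t\notin\operatorname{supp}\psi$, and satisfies
$$|\partial_z^\nu\partial_t^{\nu'}e|\le CM^C(1+|z|)^{-i-|\nu|}\quad\text{for all }\nu,\nu'.$$
Let $\phi_q$ be the standard normal density on $\mathbb R^q$.

**Lemma A.1.** *If $e\in\mathcal S_0$ and $\int e(z,t)\phi_q(z)\,dz=0$ for all $t$, there is a vector field $h\in\mathcal S_1^q$ with $z^\top h-\operatorname{div}_zh=e$.*

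*Proof.* The equation is equivalent to $\operatorname{div}_z(\phi_qh)=-\phi_qe$. For $z\ne0$ it is solved by
$$h_0(z,t)=z\int_1^\infty u^{q-1}\exp\{-(u^2-1)|z|^2/2\}\,e(uz,t)\,du,$$
because $\operatorname{div}_z(\phi_qh_0)=\int_1^\infty\partial_u\{u^q(\phi_qe)(uz,t)\}\,du$. Substituting $u^2=1+2v/|z|^2$ gives
$$h_0=\frac z{|z|^2}\int_0^\infty u^{q-2}\exp(-v)\,e(uz,t)\,dv.$$
On $|z|\ge1$ we have $u\ge1$ and $|\partial_z^\nu u|\le C(1+v)^C|z|^{-|\nu|}$. Hence $h_0$ satisfies the bounds of $\mathcal S_1$ there.

Multiply $h_0$ by a fixed smooth function that is zero for $|z|\le1$ and one for $|z|\ge2$. It remains to write a smooth function $g_0$, supported in $|z|\le2$ and with integral zero, as a divergence. Take a smooth probability density $\varrho$ supported in $[-2,2]$ and put
$$g_i=\varrho(z_1)\cdots\varrho(z_i)\int g_0\,dz_1\cdots dz_i .$$
Then $g_q=0$. The field with components $\int_{-\infty}^{z_i}(g_{i-1}-g_i)\,dz_i$ is supported in $[-2,2]^q$ and has divergence $g_0$. Dividing it by $\phi_q$ gives the required correction. All operations are linear and commute with $\partial_t$, so the bounds are preserved. ∎

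Put $Z(t)=\sqrt N\,\Psi(t)^{-1/2}F(t)$. For $h\in\mathcal S_1^q$ define
$$f(t)=\sqrt N\,\Psi(t)^{-1/2}h(Z(t),t),\qquad \mathcal Bh=\sum_{i=1}^q\mathcal A_{F_i}f_i,$$
with $f=0$ outside $\operatorname{supp}\psi$. Then $f_i\in C_c^\infty(\mathcal T)$, and Theorem 2.1(i) gives
$$E[(\mathcal Bh)(\hat\vartheta)]=0\quad\text{whenever }F(\vartheta)=0. \tag{A.5}$$

**Lemma A.2.** *There is $e\in\mathcal S_0$ such that $(\mathcal Bh)(t)$ equals $z^\top h-\operatorname{div}_zh+N^{-1/2}e$ evaluated at $(Z(t),t)$.*

*Proof.* For a function $g(Z(t),t)$, the chain rule gives
$$D_jg=N^{-1/2}\,\partial_j(\Psi^{-1/2}F)^\top\nabla_zg+N^{-1}\partial_{t_j}g. \tag{A.6}$$
Each factor $D_j$ therefore gains $N^{-1/2}$ and preserves $\mathcal S_1$. Since $f_i\in\sqrt N\,\mathcal S_1$, the terms discarded by $\equiv$ contribute $N^{-1/2}\mathcal S_1$.

We treat the three terms of Theorem 2.1(ii), using $F=N^{-1/2}\Psi^{1/2}z$ at $z=Z(t)$. The first gives $\sum_iF_if_i=z^\top h$. The third gives $\sum_iF_i\,r^\top Df_i\in N^{-1/2}\mathcal S_0$.

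For the second, the Jacobian of $\Psi^{-1/2}F$ is $\Psi^{-1/2}J$ plus $N^{-1/2}$ times a function linear in $z$. By (A.6), up to a term in $N^{-1/2}\mathcal S_0$,
$$\sum_i\nabla F_i^\top\Gamma Df_i=\operatorname{tr}\big(\Psi^{-1/2}J\Gamma J^\top\Psi^{-1/2}\,\nabla_zh\big).$$
Finally,
$$\Psi^{-1/2}J\Gamma J^\top\Psi^{-1/2}=I-N^{-1}(z^\top\Psi z)\Psi^{-1},$$
and a quadratic in $z$ times $\nabla_zh$ belongs to $\mathcal S_0$. The trace thus equals $\operatorname{div}_zh$ up to $N^{-1}\mathcal S_0$. ∎

**Proof of Theorem 3.1.** Fix a smooth nonincreasing function $\sigma$ with $\sigma(x)=1$ for $x\le-1$ and $\sigma(x)+\sigma(-x)=1$. With $K_q$ the $\chi^2_q$ distribution function, put
$$\pi(z)=\sigma\big(M\{K_q(|z|^2)-1+\beta\}\big).$$
This function is smooth, has support in a fixed ball, and has derivatives bounded by $CM^C$. Since $K_q(|z|^2)$ is uniform under $\phi_q$,
$$\int\pi\phi_q=1-\beta,\qquad \int\pi(1-\pi)\phi_q=c_0/M$$
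for a constant $c_0>0$.

We claim that for every $j\ge1$ there are $h_j\in\mathcal S_1^q$ and $u_j,e_j\in\mathcal S_0$, with $u_j$ depending on $t$ only, such that at $z=Z(t)$
$$\mathcal Bh_j=\psi\,(\pi-1+\beta)+N^{-1/2}u_j\,\pi(1-\pi)+N^{-j/2}e_j. \tag{A.7}$$
For $j=1$, apply Lemmas A.1 and A.2 to $\psi(\pi-1+\beta)$ and take $u_1=0$. Given (A.7), put
$$\bar e(t)=\frac M{c_0}\int e_j(z,t)\phi_q(z)\,dz.$$
Then $\bar e\,\pi(1-\pi)-e_j$ has Gaussian mean zero. Let $h$ be its solution from Lemma A.1. By Lemma A.2, the choices
$$h_{j+1}=h_j+N^{-j/2}h,\qquad u_{j+1}=u_j+N^{-(j-1)/2}\bar e$$
give (A.7) for $j+1$.

Take $j=2\ell+1$, so that $|u_j|+|e_j|\le CM^C$ for a fixed $C$. Put $\kappa=1/(4C)$, $M=N^\kappa$ and $\eta=N^{-\ell}$. For $N\ge N_0$ we have $M\ge2/\beta_*$ and
$$N^{-1/2}|u_j|\le\beta_*,\qquad N^{-j/2}|e_j|\le\beta_*\eta .$$
Define $\Pi=1-\beta+(1-\eta)\mathcal Bh_j$. By (A.7),
$$\Pi=(1-\eta)\Pi_0+\big\{\eta(1-\beta)+(1-\eta)N^{-j/2}e_j\big\},$$
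where
$$\Pi_0=\psi\pi+(1-\psi)(1-\beta)+N^{-1/2}u_j\,\pi(1-\pi).$$
The term in braces lies in $[0,\eta]$. Also,
$$\Pi_0\ge\pi(1-\beta-\beta_*)\ge0,\qquad 1-\Pi_0\ge(1-\pi)(\beta-\beta_*)\ge0.$$
Hence $0\le\Pi\le1$ on all of $\mathcal T$.

The first return of the first asset, standardized by that asset's sample mean and standard deviation, has a continuous distribution free of $(\mu,\Sigma)$. By Basu's theorem it is independent of the sample mean and covariance matrix, and hence of $\hat\vartheta$. Let $U$ be its probability integral transform, and put
$$\mathcal C=\{\omega:U\le\Pi_\omega(\hat\vartheta)\}.$$
Part (i) follows from (A.5).

If $\omega$ is $M$-regular, then $\psi(\hat\vartheta)=1$ and $|Z(\hat\vartheta)|^2=T_\omega$. The first inequality in (ii) gives $\pi=1$ and $\Pi\ge1-\eta$. The second gives $\pi=0$ and $\Pi\le\eta$. Thus (ii) holds on the event $\eta<U\le1-\eta$. ∎

**Proof of Theorem 3.2.** For fixed $\omega$, let $\Lambda(\mu,\Sigma)=\Pr(\omega\in\mathcal C)-(1-\beta)$. This is the integral of a bounded function against a normal density. It therefore extends holomorphically to all complex $\mu$ and to complex symmetric $\Sigma$ near the positive definite matrices.

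By (2.1), the model is analytically parametrized by $R$, $V$, $\theta$, $\tau$, $\Omega_{11}$, $E(d)$, $\operatorname{Var}(d)$ and the slopes in the regression of $y$ on $d$.

(a) Mark the given parameter values by a star and take $\omega=\theta_*+\lambda'\tau_*$. Put $\rho=\tau_*^\top\Omega_{11}\tau_*$, so that $\rho\le s_*$. Choose a unit vector $e$ such that the given $E(d)$ equals $\sqrt{s_*-\rho}\,\operatorname{Var}(d)^{1/2}e$.

Keep $V$, $\Omega_{11}$, $\operatorname{Var}(d)$ and the slopes fixed. For $(x,R,r)\in\mathbb C^3$ with $r\neq0$, and for small $u$, consider the model with GMV return $R$ and
$$\tau=u\tau_*,\qquad\theta=\omega-ux\tau_*,\qquad E(d)=r\sqrt{1-u^2\rho/r^2}\;\operatorname{Var}(d)^{1/2}e. \tag{A.8}$$
Its slope parameter is $s=r^2$, and its covariance matrix is real and positive definite at $u=0$. The Taylor coefficients $\Lambda_j(x,R,r)$ of $\Lambda$ at $u=0$ are therefore holomorphic on $\{r\ne0\}$.

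Suppose that $R,r,u$ are real, $(R,V,r^2)\in\mathcal O$ and $x=\lambda(R,V,r^2)$. Then $Lw_\lambda=\omega$ in the model (A.8), so exactness gives $\Lambda_j(x,R,\pm r)=0$ for all $j$. The functions
$$\Lambda_j(x,R,r)+\Lambda_j(x,R,-r),\qquad r\{\Lambda_j(x,R,r)-\Lambda_j(x,R,-r)\} \tag{A.9}$$
are even in $r$. They are thus holomorphic in $(x,R,s)$ for $s\ne0$, and they vanish on the graph of $\lambda(\cdot,V,\cdot)$.

Let $\mathcal X=\{(x,R,s)\in\mathbb C^3:\Phi(x,R,V,s)=0\}$. By irreducibility, the resultant of $\Phi$ and $\partial_x\Phi$ is a nonzero polynomial in $(R,s)$. The graph therefore contains a point where $\partial_x\Phi\neq0$. Near this point, $\mathcal X$ is the graph of a holomorphic function of $(R,s)$, which agrees with $\lambda$ at real arguments by continuity. Hence the functions (A.9) vanish on an open subset of $\mathcal X$.

A nonempty Zariski open subset of an irreducible complex variety is connected and dense in the Euclidean topology (Mumford, 1976). Apply this to the smooth points of $\mathcal X$ with $s\ne0$. By the identity theorem and continuity, the functions (A.9) vanish on all of $\mathcal X\cap\{s\ne0\}$.

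In particular, $\Lambda_j(\lambda',R_*,\sqrt{s_*})=0$ for all $j$. At these arguments, (A.8) is a real path of models, analytic for $0\le u<1$ and continuous at $u=1$, where it reaches the given model. So $\Lambda$ vanishes at the given model.

(b) The function $\Lambda$ vanishes on the graph $\theta=\omega-\lambda(R,V,s)\tau$, taken over an open set of the remaining parameters. Suppose that some $\partial_\theta^j\Lambda$ does not vanish identically on this graph, and take the smallest such $j$. By continuity, it is nonzero at a point of the graph with $\tau\ne0$.

The analytic implicit function theorem, applied to $\partial_\theta^{j-1}\Lambda$, shows that $\lambda(R,V,s)\tau$ is analytic near that point. Since $\partial s/\partial\tau\ne0$ there, $\lambda$ is analytic on an open set, a contradiction.

Thus all derivatives in $\theta$ vanish on the graph. It follows that $\Lambda$ vanishes on an open set, and hence everywhere. ∎

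**Proof of Corollary 3.1.** For $V>0$, the polynomial $(\zeta^2-s)\lambda^2-V$ is linear in $s$ with coprime coefficients, so it is irreducible. The polynomial $(R+v_0+s\lambda)^2-\zeta^2(V+s\lambda^2)$ is a monic quadratic in $R$. Its discriminant has degree one in $s$ and is not a square, so this polynomial is also irreducible. Theorem 3.2(a) and the Bonferroni inequality give the result. ∎

**Proof of Theorem 4.1.** Under (B), the variables $\sqrt N(X/n-c_n-\delta)$ and $\sqrt N(N/Y-1)$ are independent and asymptotically centred normal. Their limiting variances are $(1-c)(2c+4\delta_0)$ and $2$. If the first variance is positive, then $m+n\delta\to\infty$ and the central limit theorem for $X$ applies. Otherwise Chebyshev's inequality gives the degenerate limit. Since
$$(1-c)(2c+4\delta_0)+2(c+\delta_0)^2=2(\delta_0^2+2\delta_0+c),$$
the representation (2.2) yields
$$\sqrt N(\hat\vartheta-\vartheta)\to\mathcal N(0,\Gamma(\vartheta_0)). \tag{A.10}$$
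The $(a,\Omega)$ block of $\Gamma(\vartheta_0)$ is positive definite.

Write $F_\omega=E_\omega G$, where
$$G=\begin{pmatrix}B\\B\theta+A\tau\end{pmatrix},\qquad E_\omega=(I+\omega\omega^\top)^{-1/2}(-\omega,\ I_k).$$
The matrix $E_\omega$ has orthonormal rows, and its kernel is spanned by $(1,\omega^\top)^\top$. We show that $\Psi(\vartheta_0)\succ0$ for $F=EG$ and every $k\times(k+1)$ matrix $E$ with orthonormal rows.

Under (C1), this is immediate if $EG\ne0$. If $EG=0$, then $E$ is an orthogonal multiple of $E_{\omega_0}$, where $\omega_0=(\theta+\lambda\tau)(\vartheta_0)$. In that case $\Psi(\vartheta_0)$ is congruent to the delta-method covariance matrix $\Xi$ of $\hat\omega$. By changing $(a,\Omega)$ we can vary $\theta$ freely while keeping $R,V,s,\tau$ fixed, so $\Xi\succ0$.

Under (C2), we have $\delta=0$, $a_1=0$ and $G=0$ at $\vartheta_0$. The differential of $G$ is
$$\big(d\delta,\ \ \theta\,d\delta+(\mu_0-R)\Omega_{11}^{-1}da_1\big).$$
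Since the $\delta$ block of $\Gamma$ is $2c>0$, the asymptotic covariance matrix of $G(\hat\vartheta)$ is nonsingular. Hence $\Psi(\vartheta_0)\succ0$.

The matrices $E$ form a compact set. By continuity and (A.10), all $\omega$ are simultaneously $N^\kappa$-regular with probability tending to one. This proves the first assertion.

Under (C1), $|F_\omega(\vartheta_0)|$ is the distance from $G(\vartheta_0)$ to the line spanned by $(1,\omega^\top)^\top$. It is bounded away from zero outside any neighbourhood of $\omega_0$, so $T_\omega\to\infty$ uniformly there, in probability. As $\omega\to\omega_0$ and $\hat\vartheta\to\vartheta_0$, (3.1) gives
$$T_\omega=N(\hat\omega-\omega)^\top\{\Xi+o(1)\}^{-1}(\hat\omega-\omega).$$
The two inclusions follow. ∎

**Proof of Theorem 4.2.** Take any sequence of models in $\mathcal H_n(\Delta,\rho)$. Along a subsequence, $\sqrt N\Psi_0^{-1/2}F_\omega(\vartheta)$ converges to some $x$ with $|x|\ge\Delta$. By (A.10), $T_\omega\to\chi^2_k(|x|^2)$ in distribution. Theorem 4.1 then gives the upper bound for $\mathcal C$. It remains to prove the lower bound.

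*Step 1: reduction by invariance.* We use a triangular group, following the idea of Giri, Kiefer and Stein (1963). In this proof $d_1,\dots,d_m$ denote the coordinates of $d$, and $y_*=(d_m,y^\top)^\top$.

Consider the transformations that add to each $d_j$, $j<m$, a linear combination of its predecessors, and add to $y_*$ a linear function of $d_1,\dots,d_{m-1}$. They preserve $\vartheta$ and form a nilpotent, hence amenable, group.

By the Hunt–Stein theorem, every test has an invariant counterpart whose power at each parameter lies between the infimum and the supremum of the original power over the orbit (Bondar and Milnes, 1981; Lehmann and Romano, 2005, Section 8.5). Apply this, after reduction by sufficiency, to the test that rejects when $\omega\notin\mathcal C'$.

We may therefore assume that the test depends only on the maximal invariant. By the block triangular decomposition of the sample covariance matrix, this consists of:

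- the intercepts $\hat\nu_j$ and residual sums of squares $S_j$ in the regressions of $d_j$ on its predecessors, for $j<m$;
- the intercept and residual matrix in the regression of $y_*$ on $d_1,\dots,d_{m-1}$.

*Step 2: a submodel.* Let $d_j\sim\mathcal N(\nu_j,1)$, $j<m$, and $y_*\sim\mathcal N_{k+2}(\mu_*,\Sigma_*)$ be independent. Put
$$h_0=1/n,\qquad h_j=h_{j-1}+\hat\nu_j^2/S_j .$$
Given the preceding regressions, $\hat\nu_j\sim\mathcal N(\nu_j,h_{j-1})$ and $S_j\sim\chi^2_{n-j}$ are independent. The last regression gives conditionally independent variables with laws $\mathcal N(\mu_*,h_{m-1}\Sigma_*)$ and $W_{k+2}(n-m,\Sigma_*)$.

If $c>0$, take $b\ge0$ and give the $\nu_j$ independent symmetric signs, with
$$\nu_j^2=b\,w_j,\qquad w_j=\frac{N^{-1/2}(n-j)^{-2}}{\sum_{i<m}(n-i)^{-2}} .$$
If $c=0$, put $\nu_j=0$ and omit $b$ below.

For every choice of signs,
$$\vartheta=\vartheta_*+(b/\sqrt N,0,0),$$
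where $\vartheta_*$ is the reduced parameter of the market $y_*$ with $k+2$ assets. Choose a base value of $(\mu_*,\Sigma_*)$ with $\vartheta_*=\vartheta_0$, and perturb it by $u/\sqrt N$.

*Step 3: the limit experiment.* At $b=0$, the variables $\xi_j=\hat\nu_j/\sqrt{h_{j-1}}$ are standard normal and independent of the preceding regressions. For $j\ge1$, $1/(nh_j)$ has the $\operatorname{Beta}((n-j)/2,j/2)$ distribution. Its moments show that $1/\{(n-j)h_j\}\to1$ in every $L^r$, uniformly in $j<m$. Also,
$$N\sum_{i<m}(n-i)^{-2}\to c .$$

Put $l_j=w_j/h_{j-1}$. Then $\sum l_j^2\to1/c$ in probability and $E\sum(l_j^3+l_j^4)\to0$. After averaging over the signs, the log likelihood ratio of the first $m-1$ regressions is
$$\sum_j\Big\{\log\cosh\big(\sqrt{bl_j}\,\xi_j\big)-\frac{bl_j}2\Big\}=\frac b2\sum_jl_j(\xi_j^2-1)-\frac{b^2}{4c}+o_P(1).$$
Here we used $\log\cosh x=x^2/2-x^4/12+O(x^6)$. By the martingale central limit theorem, $\frac12\sum l_j(\xi_j^2-1)\to\mathcal N(0,1/(2c))$.

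Since $Nh_{m-1}\to1$ and $(n-m)/N\to1$, the last regression has the local asymptotic normal expansion of $N$ independent observations of $y_*$. Its standardized intercept and its residual matrix are independent of the preceding regressions. Let $I_*$ be the Fisher information of one such observation. The limit experiment observes
$$\mathcal N\big((b,u),\,C_*\big),\qquad C_*=\operatorname{diag}(2c,I_*^{-1}),\qquad b\ge0 .$$

Let $\mathcal V$ be the linear map that sends $(b,u)$ to the limit of $\sqrt N(\vartheta-\vartheta_0)$. The contribution of $I_*^{-1}$ to $\mathcal VC_*\mathcal V^\top$ is the asymptotic covariance of the maximum likelihood estimator of $\vartheta_*$ in fixed dimension. By (A.10), this is (2.3) with $c=0$. The coordinate $b$ adds $2c$ to the $\delta$ entry. Hence
$$\mathcal VC_*\mathcal V^\top=\Gamma(\vartheta_0).$$
Consequently $\mathcal L=\Psi_0^{-1/2}J_\omega(\vartheta_0)\mathcal V$ satisfies $\mathcal LC_*\mathcal L^\top=I_k$.

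*Step 4: the bound.* The proof of Theorem 4.1 shows that the derivative of $F_\omega$ in $(a,\Omega)$ has rank $k$. For each $b_0>0$ we can therefore choose $u_0$ with $\mathcal L(b_0,u_0)=0$. By the implicit function theorem, there are $u_{0,n}\to u_0$ for which $F_\omega(\vartheta)=0$ exactly.

These models have $B\ne0$ for large $n$. Under (C2) this is because $s\ge b_0/\sqrt N$. They therefore satisfy $Lw_\lambda=\omega$, and the test rejects there with probability at most $\beta$.

Fix $\Delta'\in(\Delta,2\Delta)$ and consider the local parameters
$$(b_0,u_0)+C_*\mathcal L^\top x,\qquad |x|=\Delta'.$$
Choose $b_0$ so large that their first coordinates are positive for all such $\Delta'$. For $\rho$ large, independently of $\Delta'$, the corresponding models and their orbits eventually lie in $\mathcal H_n(\Delta,\rho)$.

In the limit, this subexperiment is equivalent to observing $\mathcal N_k(x,I)$. By the Neyman–Pearson lemma, no level-$\beta$ test of $x=0$ has greater average power over $|x|=\Delta'$ than the chi-square test. Under local asymptotic normality, every sequence of tests has a subsequence whose power functions converge to that of a test in the limit experiment (van der Vaart, 1998, Chapter 15). The limit inferior in the theorem is thus at least $\Pr(\chi^2_k(\Delta'^2)\le\chi^2_{k;1-\beta})$. Letting $\Delta'\downarrow\Delta$ completes the proof. ∎

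**Proof of Corollary 4.1.** A second simple real root at $\vartheta_0$ persists in a neighbourhood of $\vartheta_0$. By Theorem 3.2(a), every exact region then covers, with probability $1-\beta$, a point whose distance from $Lw_\lambda$ is bounded away from zero. Such a region is not consistent.

Suppose now that there is only one real root. Write $\Phi=\sum_{j=0}^r\Phi_j(R,V,s)\lambda^j$ and apply Theorem 3.1 to
$$F_\omega=(1+\omega^2)^{-r/2}\sum_{j=0}^r\Phi_j\,(\omega-\theta)^j\tau^{r-j}.$$
This polynomial vanishes when $Lw_\lambda=\omega$, so the region is exact. For the finitely many terms of the sequence with $N<N_0$, take $\Pi\equiv1-\beta$.

At $\vartheta_0$, the function $\omega\mapsto F_\omega$ vanishes only at the limiting true value and has nonzero limits at $\pm\infty$. Outside any neighbourhood of the true value, all $\omega$ are therefore regular with probability tending to one, and $T_\omega\to\infty$ uniformly. Theorem 3.1(ii) gives consistency. ∎
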